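# On the Maximum Deviation of a Histogram Drawn from a Markov Chain with an Absolute Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Summary.** A histogram of cell width $h$ is made from $k$ successive values of a function of a stationary Markov chain. Suppose the chain has an absolute spectral gap, the observations have a bounded density, and $h\to0$ with $kh/\log(1/h)\to\infty$. The cell counts may be strongly correlated. Even so, the location and size of the largest excess of a count over its mean are asymptotically distributed as if the counts were independent. If, in addition, unequal observations at any fixed lag seldom share a cell, then location and size are asymptotically independent and the size is asymptotically double exponential; no smoothness is needed. Under further conditions, including a quadratic peak for the variance of the histogram, the location is asymptotically normal. Repeated values can move its center away from the mode. The Freedman–Diaconis theorem for independent samples is a special case.

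## 1. Introduction

A Markov chain is run for $k$ steps, and a histogram of cell width $h$ is made from the output. In which cell does the histogram overshoot its expectation most, and by how much? Freedman and Diaconis [9, Theorem (1.14)] answered this under three hypotheses: the observations are independent, their density has a single quadratic peak, and $kh$ is large compared with $(\log 1/h)^3$. Location and size are then asymptotically independent, the first normal and the second double exponential. All three hypotheses will be relaxed here.

Let $\xi_0,\xi_1,\dots$ be a stationary Markov chain on a measurable space, with transition operator $Q$ and stationary law $\nu$. Write $\nu(\phi)=\int\phi\,d\nu$, and $\|\cdot\|$ for the norm of $L^2(\nu)$. Assume an absolute spectral gap: for some $\lambda<1$,

$$\|Q\phi\|\le\lambda\|\phi\|\quad\text{whenever }\nu(\phi)=0. \tag{1.1}$$

Independent sampling is the case $\lambda=0$. Every reversible, geometrically ergodic chain satisfies (1.1); see [17]. The data are $X_i=g(\xi_i)$, where $g$ is real and measurable. Assume

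$$X_i\text{ has a density }f\text{, and }f\le K<\infty. \tag{1.2}$$

For each $h$, choose any origin $a_0$, let $a_j=a_0+hj$, and put

$$\text{cell }j=[a_j,a_{j+1}),\qquad j=0,\pm1,\pm2,\dots \tag{1.3}$$

Let $N_j$ count how many of $X_1,\dots,X_k$ fall in cell $j$, and let $p_j$ be the integral of $f$ over that cell. The histogram $H$ has height $N_j/kh$ there. Put

$$S_j=N_j-kp_j,\qquad M=\sup_jS_j=kh\,\sup(H-EH). \tag{1.4}$$

Let $L$ be the index at which the supremum is attained; if there is not exactly one, put $L=0$. Abbreviate $n=kh$ and $\ell=\log(1/h)$. The growth condition is

$$h\to0\quad\text{and}\quad n/\ell\to\infty. \tag{1.5}$$

The one used in [9] adds

$$n/\ell^3\to\infty. \tag{1.6}$$

The main theorem assumes nothing more about the chain or the density.

(1.7) **Theorem.** *Assume* (1.1), (1.2) *and* (1.5). *Let the $S_j^*$ be independent, with $S_j^*$ distributed like $S_j$, and define $M^*$ and $L^*$ from them in the same way. With probability tending to one, each of the two suprema is attained at exactly one index. Furthermore,*

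$$\sup_{A,u}\big|P\{L\in A,\ M\le u\}-P\{L^*\in A,\ M^*\le u\}\big|\to0,$$

*where $A$ ranges over all sets of integers and $u$ over the line. If* (1.6) *also holds, the $S_j^*$ may instead be taken independent and normal, with mean $0$ and variance $\operatorname{Var}N_j$.*

Dependence therefore acts on the maximum only through the laws of the individual counts. This is so even though the correlations between counts need not tend to zero.

To make the limit explicit, repeated values must be taken into account. Let $\tau_m(x)=P\{X_m=X_0\mid X_0=x\}$, and put

$$v=f\Big(1+2\sum_{m=1}^\infty\tau_m\Big),\qquad \mu=\operatorname{ess\,sup}v. \tag{1.8}$$

Lemma (3.1) shows that $\mu$ is finite. Near repetitions are measured by

$$\varepsilon_m(h)=h^{-1}\sup_jP\{X_0\text{ and }X_m\text{ are in cell }j,\ X_m\ne X_0\}. \tag{1.9}$$

For centering, let

$$u_h=\inf\Big\{u:\sum_jP\{S_j>u\}\le1\Big\},\qquad q_j=P\{S_j>u_h\}. \tag{1.10}$$

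(1.11) **Theorem.** *Assume* (1.1), (1.2) *and* (1.5), *and suppose $\varepsilon_m(h)\to0$ for each $m\ge1$. Then $\sum_jq_j\to1$ and $u_h/\sqrt{2\mu n\ell}\to1$. Uniformly in $A$ and $x$,*

$$P\Big\{L\in A,\ \sqrt{2\ell/(\mu n)}\,(M-u_h)\le x\Big\}-\exp(-e^{-x})\sum_{j\in A}q_j\to0 .$$

So the double-exponential law and the asymptotic independence need no continuity of $f$ and no unique mode. A peak is needed only to make the location normal. Suppose that, for some $x_0$ and some $\rho>0$, a version of $v$ satisfies

$$v(x_0+t)=\mu\,[1-\rho^2t^2+o(t^2)]\quad\text{as }t\to0, \tag{1.12}$$

$$\sup\{v(x_0+t):|t|\ge\delta\}<\mu\quad\text{for every }\delta>0. \tag{1.13}$$

Suppose also that, for some positive constants $C$ and $c$,

$$\varepsilon_m(h)\le C^mh^c\quad\text{for all }m\ge1. \tag{1.14}$$

Let $\Phi$ be the standard normal distribution function.

(1.15) **Theorem.** *Assume* (1.1), (1.2), (1.5) *and* (1.12–14). *Consider either of the following cases.*

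(a) *Condition* (1.6) *holds, and $\Psi(u)=u^2/(2\mu n)$.*

(b) *$P\{X_m=X_0\}=0$ for all $m\ge1$, and $\Psi(u)=(\mu n+u)\log\big(1+\frac{u}{\mu n}\big)-u$.*

*Then*

$$P\big\{\rho\sqrt{2\ell}\,(a_L-x_0)<y,\ \ 2\Psi(M)<2\ell-2\log\ell+x\big\}\to\Phi(y)\exp\Big\{-\frac1{2\rho}e^{-x/2}\Big\}.$$

For an independent sample, $v=f$ and $\varepsilon_m(h)\le K^2h$, so case (a) gives the theorem of [9]. For a Metropolis chain on the line with bounded proposal density and rejection probability $\tau(x)$, the relevant function is $v=f(1+\tau)/(1-\tau)$.

Theorem (1.7) is proved in Sect. 2, and the other two are derived in Sect. 3, which ends with a remark on bias and on the initial distribution. Section 4 gives examples. These show that (1.1) cannot be replaced by uniform ergodicity in (1.7), and that neither (1.5) nor the condition on $\varepsilon_m$ can be dropped from (1.11).

There is a considerable literature for independent data. Bickel and Rosenblatt [4] treat the normalized deviation of a kernel estimate, and Giné, Koltchinskii and Sakhanenko [10] allow general weights. For equally likely cells, the double-exponential law under (1.5) is classical; see Kolchin, Sevast'yanov and Chistyakov [12], and compare [1].

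For dependent data, the closest results are those of Neumann [16] and Liu and Wu [14], on the size of the maximum deviation of a kernel estimate. They assume bounded conditional densities, and under short-range dependence they recover the limit for independent data. They cover some processes for which (1.1) fails. Their assumptions exclude chains with rejections or deterministic moves, which are covered here.

Another approach is normal approximation in high dimension, for mixing sequences [8] or for martingales [2, 20]. This cannot reach the whole range (1.5), even for independent data: at the relevant level, the two functions $\Psi$ in (1.15) differ by an amount of order $(\ell^3/n)^{1/2}$.

Several ideas are borrowed. The perturbation of the transition operator goes back to Nagaev [15]. Tail probabilities are found by Cramér's tilting and a local limit theorem, as in [7], with a smoothing device from [5, Chap. 10]. The method of moments with exceptional sets of indices is due to Sevast'yanov [18]. For normal variables, the irrelevance of weak correlations to the maximum goes back to Berman [3]; the graph argument in (2.14) follows the one given by Cai, Liu and Xia [6] for correlation matrices with bounded spectrum. Sköld and Roberts [19] found that rejections inflate the variance of a density estimate. The main new step is Lemma (2.8), which shows that the spectral gap alone makes the joint generating function factor for nearly all sets of cells.

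Some notation and two elementary estimates complete this section.

(1.16) **Notation.** Write $a\approx b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between two positive constants. The letters $c,C$ denote positive constants which may change from line to line. Let $\Pi\phi=\nu(\phi)$ and $R=Q-\Pi$, so $\|R\|\le\lambda$ and $R^m=Q^m-\Pi$. Put

$$G=\sum_{m\ge1}R^m,\qquad\gamma=\frac1{1-\lambda},\qquad\kappa=\frac{1+\lambda}{1-\lambda},\qquad\beta=\sqrt{n/\ell}.$$

Thus $\|G\|\le\gamma$ and $\beta\to\infty$. Let $1_j$ be the indicator of $\{g\in\text{cell }j\}$, and let $D_j$ be multiplication by $1_j$. For cells of positive probability, put

$$\sigma_{ij}=k\langle1_i,(I+G+G^*)1_j\rangle,\qquad\sigma_j^2=\sigma_{jj},\qquad c_{ij}=\sigma_{ij}/(\sigma_i\sigma_j).$$

(1.17) **Lemma.** *Assume* (1.1). *Then $kp_j/\kappa\le\sigma_j^2\le\kappa kp_j$ and $\operatorname{Var}N_j=\sigma_j^2-kp_j^2+O(p_j)$. Also,*

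$$|c_{ij}|\le1-\kappa^{-2}\quad\text{for }i\ne j,\qquad\sum_ic_{ij}^2\le\kappa^4.$$

*Proof.* Write a real function $\phi$ as $(I-R)\psi$. Then

$$\langle\phi,(I+2G)\phi\rangle=\|\psi\|^2-\|R\psi\|^2\ge(1-\lambda^2)\|\psi\|^2\ge\|\phi\|^2/\kappa.$$

The left side is at most $\kappa\|\phi\|^2$, since $\|G\|\le\lambda/(1-\lambda)$. Taking $\phi=1_j$ gives the bounds on $\sigma_j^2$. Taking $\phi=\sum t_j1_j/\sigma_j$ shows that every finite principal submatrix of $(c_{ij})$ has its eigenvalues in $[\kappa^{-2},\kappa^2]$, which gives the bounds on $c_{ij}$. Finally,

$$\operatorname{Var}N_j=k(p_j-p_j^2)+2\sum_{1\le m<k}(k-m)\langle1_j,R^m1_j\rangle,$$

and $|\langle1_j,R^m1_j\rangle|\le\lambda^mp_j$. □

The next bound is a weak form of an inequality of Jiang, Sun and Fan [11]. Its proof uses a comparison of León and Perron [13].

(1.18) **Lemma.** *Assume* (1.1). *There are positive $C_0$ and $t_0$, depending only on $\lambda$, such that $Ee^{tS_j}\le\exp(C_0kp_jt^2)$ for real $t$ with $|t|\le t_0$.*

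*Proof.* Let $w=e^\phi$, where $\phi=t(1_j-p_j)-C_0p_jt^2$. If $C_0t_0\le1$, then $|\phi|\le2t_0$ and $\nu(\phi^2)\le2p_jt^2$, while $\nu(\phi)=-C_0p_jt^2$. Choose $C_0$ large and then $t_0$ small. Taylor's theorem gives

$$\lambda w<1,\qquad\nu(w)\le1,\qquad(1-\lambda)\,\nu\big(w/(1-\lambda w)\big)\le1.$$

For real $\psi$, put $[\psi]^2=(1-\lambda)\nu(\psi)^2+\lambda\|\psi\|^2$. Splitting off the means shows that $|\langle\psi',Q\psi\rangle|\le[\psi'][\psi]$. By the Cauchy–Schwarz inequality,

$$(1-\lambda)\,\nu(\sqrt w\,\psi)^2\le\nu\big((1-\lambda w)\psi^2\big),$$

that is, $[\sqrt w\,\psi]\le\|\psi\|$. So $\sqrt w\,Q\sqrt w$ is a contraction, and

$$E\prod_{i=1}^kw(\xi_i)=\big\langle\sqrt w,(\sqrt w\,Q\sqrt w)^{k-1}\sqrt w\big\rangle\le1.\qquad\square$$

## 2. The Proof of the Main Theorem

Conditions (1.1), (1.2) and (1.5) hold throughout this section. The maximum will turn out to be of order $\beta\ell=\sqrt{n\ell}$, with fluctuations of order $\beta$.

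There is a $\delta_0>0$ such that, for small $h$, at least $\delta_0/h$ cells have $p_j\ge\delta_0h$. To see this, take a bounded interval of probability at least $1/2$. It meets $O(1/h)$ cells. If $\delta_0$ is small, those with $p_j<\delta_0h$ carry probability at most $1/4$, so there are at least $1/(4Kh)$ others.

Put $\alpha=(\delta_0/\kappa)^{1/2}$ and $\delta=\min\{\alpha^2/(36C_0),\ \delta_0/(2\kappa)\}$. Divide the indices into

$$\text{zone I:}\quad p_j\ge\delta h, \tag{2.1}$$

$$\text{zone II:}\quad p_j<\delta h. \tag{2.2}$$

Zone I has at most $1/(\delta h)$ members, and $\sigma_j^2\asymp n$ there. Zone II can be disposed of at once.

(2.3) **Lemma.** *The sum over zone* II *of $P\{S_j>\frac12\alpha\beta\ell\}$ tends to $0$.*

*Proof.* Take $t=6/(\alpha\beta)$ in (1.18). In zone II, $C_0kp_jt^2\le\ell p_j/(\delta h)\le\ell$. Since $e^x-1\le xe^x$,

$$E\cosh(tS_j)-1\le\ell p_j/(\delta h^2).$$

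By Markov's inequality, the sum is at most $\ell/[\delta h^2(\cosh3\ell-1)]=O(\ell h)$. □

From now on, $J$ is a set of $r$ indices in zone I, with $r$ fixed. For $j\in J$, the $z_j$ are complex numbers with $|z_j|\le B/\beta$, where $B$ is fixed but arbitrary. All estimates are uniform in $J$ and $z$.

A bounded function $b$ will also be regarded as a multiplication operator. For $\|b\|_\infty<1/\gamma$, put

$$F(b)=\sum_{m\ge0}\nu\big(b\,(Gb)^m1\big). \tag{2.4}$$

If $b$ vanishes off a set of probability $p$, term $m$ is at most $p\gamma^m\|b\|_\infty^{m+1}$ in modulus.

(2.5) **Lemma.** *Let $b=\sum_{j\in J}(e^{z_j}-1)1_j$. Then $E\exp\sum_{j\in J}z_jN_j\approx\exp kF(b)$.*

*Proof.* The expectation is $\nu(T^k1)$, where $T\psi=Q((1+b)\psi)$. Let $d=(1-\lambda)/3$. If $|w|\ge1-2d$ and $|w-1|\ge d$, then $\|(w-Q)^{-1}\|\le1/d$. Since $\|T-Q\|=O(1/\beta)$, the resolvent of $T$ exists on the same region for small $h$, and differs from that of $Q$ by $O(1/\beta)$.

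Integrate around the two boundary circles. The spectral projection $\Pi_b$ of $T$ for the circle $|w-1|=d$ is within $O(1/\beta)$ of $\Pi$, so it has rank one. If $\Lambda$ is the corresponding eigenvalue, then $|\Lambda|\ge1-d$ and

$$T^k=\Lambda^k\Pi_b+O\big((1-2d)^k\big).$$

Therefore $\nu(T^k1)\approx\Lambda^k$.

To estimate $\Lambda$, take the eigenfunction $\psi=\Pi_b1/\nu(\Pi_b1)$. Applying $\Pi$ and $I-\Pi$ to $T\psi=\Lambda\psi$ gives

$$\Lambda=1+\nu(b\psi),\qquad\psi=1+G_\Lambda(b\psi),\qquad\text{where }G_\Lambda=(\Lambda-R)^{-1}R.$$

Thus $\Lambda-1$ is the series (2.4), with $G_\Lambda$ in place of $G=G_1$. Now $\|G_\Lambda\|$ is bounded, and $b$ vanishes off a set of probability at most $rKh$. So $\Lambda-1=O(h/\beta)$. By the resolvent identity, $\|G_\Lambda-G\|=O(h/\beta)$, and hence $\Lambda-1=F(b)+O(h^2/\beta^3)$. Consequently

$$k\log\Lambda=kF(b)+O(kh^2/\beta^2)=kF(b)+O(h\ell).\qquad\square$$

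Expand $kF(b)$ to second order in $z$. The remainder is $O(n/\beta^3)=O(\ell/\beta)$, so

$$E\exp\sum_{j\in J}z_jS_j=\exp\Big\{\frac12\sum_{i,j\in J}\sigma_{ij}z_iz_j+o(\ell)\Big\}. \tag{2.6}$$

This crude estimate holds for every $J$. For most $J$, there is a much sharper one. Put

$$\Gamma_j(z)=kF\big((e^z-1)1_j\big)-kp_jz. \tag{2.7}$$

Say that $j$ *feeds* $i$ if $i\ne j$ and

$$\|D_i(GD_j)^m1\|>(2\gamma)^mh^{1/2}\ell^{-2}\quad\text{for some }m\ge1.$$

Call $J$ *free* if no member feeds another. In particular, singletons are free.

(2.8) **Lemma.** *Each index feeds at most $K\ell^4$ others. If $J$ is free, then*

$$E\exp\sum_{j\in J}z_jS_j\approx\exp\sum_{j\in J}\Gamma_j(z_j).$$

*Proof.* Because the cells are disjoint,

$$\sum_i\|D_i(GD_j)^m1\|^2=\|(GD_j)^m1\|^2\le\gamma^{2m}Kh.$$

So at most $K4^{-m}\ell^4$ indices $i$ satisfy the defining inequality with a given $m$. Summing over $m$ proves the first claim.

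For the second, multiply out (2.4). For each $d\ge1$, there are $r^d$ terms of the form

$$(e^{z_{j_1}}-1)\cdots(e^{z_{j_d}}-1)\ \nu(D_{j_1}GD_{j_2}\cdots GD_{j_d}1).$$

Those with $j_1=\dots=j_d$ add up to $\sum_jF((e^{z_j}-1)1_j)$. In any other term, the string of operators ends with $D_i(GD_j)^m1$, where $i\ne j$ and $1\le m<d$. As $J$ is free, the integral in such a term has modulus at most

$$(Kh)^{1/2}\,\gamma^{d-1-m}\,(2\gamma)^mh^{1/2}\ell^{-2}\le K^{1/2}h\,(2\gamma)^d\,\ell^{-2}.$$

These terms have $d\ge2$, so their sum is $O(h\beta^{-2}\ell^{-2})$. After multiplication by $k$, this is $O(1/\ell)$. Now use (2.5). □

The function $\Gamma_j$ is analytic and $O(n)$ on a fixed disk about $0$, and real on the real axis. Also $\Gamma_j(0)=\Gamma_j'(0)=0$. By Cauchy's estimates, $\Gamma_j''(z)=\sigma_j^2[1+O(|z|)]$ in zone I. So for $u\asymp\beta\ell$, the equation $\Gamma_j'(\theta)=u$ has a unique real root $\theta_j(u)$ near $0$, and $\theta_j(u)=u\sigma_j^{-2}[1+O(1/\beta)]$. Let

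$$\Psi_j(u)=u\,\theta_j(u)-\Gamma_j(\theta_j(u)).$$

Then

$$\Psi_j'(u)=\theta_j(u)\approx u/\sigma_j^2,\qquad\Psi_j(u)=u^2/(2\sigma_j^2)+O(\ell/\beta). \tag{2.9}$$

(2.10) **Lemma.** *Uniformly over free $J$, and over levels $u_j$ with $u_j/(\beta\ell)$ in a compact subset of $(0,\infty)$,*

$$P\{S_j>u_j\text{ for all }j\in J\}\approx\prod_{j\in J}\frac{\sigma_j}{\sqrt{2\pi}\,u_j}\,e^{-\Psi_j(u_j)}.$$

*Proof.* It suffices to argue along an arbitrary sequence of such sets and levels. Put

$$\theta_j=\theta_j(u_j),\qquad V_j=\theta_j(S_j-u_j),\qquad s_j=\theta_j\sigma_j\approx u_j/\sigma_j\to\infty.$$

Let $\tilde P$ have density proportional to $\exp\sum V_j$ with respect to $P$. By (2.8), the normalizing constant is $(1+o(1))\exp\{-\sum\Psi_j(u_j)\}$. Let $\zeta_h$ be the $\tilde P$-law of $V$ on $\mathbb R^r$, multiplied by $\prod(\sqrt{2\pi}\,s_j)$. The assertion is then that

$$\int_{(0,\infty)^r}e^{-\sum x_j}\,\zeta_h(dx)\to1.$$

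Apply (2.8) with $z_j=\theta_j(1+it_j)$, and expand $\Gamma_j$ about $\theta_j$. Uniformly for bounded real $t$,

$$\tilde Ee^{it\cdot V}=(1+o(1))\exp\Big\{-\frac12\sum_j(1+o(1))s_j^2t_j^2\Big\}.$$

Let $\phi$ be continuous and integrable, with compactly supported Fourier transform. Use Fourier inversion, rescale $t_j$ by $s_j$, and apply dominated convergence. This gives $\int\phi\,d\zeta_h\to\int\phi\,dx$. The same calculation bounds the $\zeta_h$-integrals of all translates of $\phi$ by a single constant.

One such function is

$$\phi_0(x)=\prod_j\frac{\sin^2x_j+\sin^2(\sqrt2\,x_j)}{x_j^2},$$

which is strictly positive. The functions $\phi_0(x)e^{it\cdot x}$ qualify too. By Lévy's continuity theorem, $\phi_0\,d\zeta_h\to\phi_0\,dx$ weakly. So $\zeta_h$ converges vaguely to Lebesgue measure. The translates of $\phi_0$ show that the $\zeta_h$-measures of unit cubes are uniformly bounded. Vague convergence handles the required integral on bounded sets, and the bound on cubes handles its tail. □

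Take $J$ to be a singleton. For $j$ in zone I and $u\asymp\beta\ell$,

$$P\{S_j>u\}=\exp\{-u^2/(2\sigma_j^2)+o(\ell)\}. \tag{2.11}$$

At $u=\alpha\beta\ell$, at least $\delta_0/h$ of these probabilities exceed $h^{1/2+o(1)}$. At $u=2\sqrt{\kappa K}\,\beta\ell$, all are at most $h^{2-o(1)}$. In view of (2.3), the level $u_h$ of (1.10) eventually lies between these two values.

Consequently, for $j$ in zone I, the numbers $\omega_j=\beta u_h/\sigma_j^2$ lie in a fixed compact subset of $(0,\infty)$. By (2.9) and (2.10), uniformly in zone I and for bounded $x$,

$$P\{S_j>u_h+x\beta\}\approx q_je^{-\omega_jx}. \tag{2.12}$$

By the definition of $u_h$, the sum of all the $q_j$ is at most $1$, while the corresponding sum at any lower level exceeds $1$. Use (2.3), and (2.12) with $x$ negative and small. Together with (2.11), this gives

$$\sum_{\text{zone I}}q_j\to1,\qquad\max_{\text{zone I}}q_j\le h^c. \tag{2.13}$$

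The next result accounts for the sets which are not free.

(2.14) **Proposition.** *Fix $r$ and $B$. With $J$ ranging over all $r$-element subsets of zone* I,

$$\sum_J\ \sup_{|x_j|\le B}\Big|P\{S_j>u_h+x_j\beta\text{ for all }j\in J\}-\prod_{j\in J}q_je^{-\omega_jx_j}\Big|\to0.$$

*Proof.* By (2.10) and (2.12), a free $J$ contributes $o(1)\prod_Jq_j$, and the sum of these is $o(1)$. By (2.8) and (2.13),

$$\sum_{J\text{ not free}}\ \prod_{j\in J}q_j\le K\ell^4h^c. \tag{2.15}$$

Let $E_J$ be the event that $S_j>u_h-B\beta$ for all $j\in J$. It remains to show that the sum of $P(E_J)$ over the sets which are not free tends to $0$.

Put $t_j=u_h/\sigma_j\asymp\ell^{1/2}$, so $q_j=\exp\{-t_j^2/2+o(\ell)\}$. If $0\le y_j\le t_j$, Markov's inequality and (2.6), with $z_j=y_j/\sigma_j$, give

$$P(E_J)\le\exp\Big\{-\sum_{j\in J}y_jt_j+\frac12\sum_{i,j\in J}c_{ij}y_iy_j+o(\ell)\Big\}. \tag{2.16}$$

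Join distinct indices $i$ and $j$ by an edge if $|c_{ij}|>1/\ell$. By (1.17), every index has at most $\kappa^4\ell^2$ neighbors. A pair which is not joined contributes $O(1)$ to the exponent in (2.16).

*Case 1. No two members of $J$ are joined.* Take $y_j=t_j$. Then $P(E_J)\le h^{-o(1)}\prod_Jq_j$. By (2.15), the sets of this kind which are not free contribute $o(1)$.

*Case 2. Some two members of $J$ are joined.* Split $J$ into its connected components. In each, choose an index with the smallest $t_j$ and call it the leader. Pick one component with at least two members; let $j$ be its leader and $i$ another member. Set

$$y_i=y_j=t_j/(2-\kappa^{-2}).$$

Set $y=t$ at the other leaders, and $y=0$ elsewhere. By (1.17), the pair $i,j$ contributes to the exponent in (2.16) at most

$$-2y_jt_j+(2-\kappa^{-2})y_j^2=-\frac{t_j^2}{2-\kappa^{-2}}\le-\frac{t_j^2}2-c\ell.$$

There are no edges between components. So $P(E_J)$ is at most $h^{c-o(1)}$ times the product of the $q$'s of the leaders.

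Every member of $J$ is within $r$ steps of a leader, so a given set of leaders arises from at most $\ell^{C}$ sets $J$. The products, summed over all nonempty sets of at most $r$ leaders, total at most $r$. This case therefore contributes $O(\ell^Ch^{c-o(1)})=o(1)$. □

*Proof of Theorem* (1.7). Let $A$ vary arbitrarily with $h$. Let $A_1$ be the part of zone I in $A$, and $A_2$ the rest of zone I. Every subsequence has a further subsequence along which, for $i=1,2$, the measure putting mass $q_j$ at $\omega_j$ for each $j\in A_i$ converges weakly, say to $\eta_i$. By (2.13), $\eta_1+\eta_2$ is a probability. It suffices to argue along such a subsequence.

Let $U_i$ be the maximum of $(S_j-u_h)/\beta$ over $A_i$, with $\max\emptyset=-\infty$. Fix $x_1$ and $x_2$, and count the indices $j\in A_i$ with $S_j>u_h+x_i\beta$, for $i=1$ and $2$ together. By (2.13) and (2.14), all binomial moments of this count converge to those of a Poisson variable. Hence

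$$P\{U_1\le x_1,\ U_2\le x_2\}\to\prod_{i=1}^2\exp\Big\{-\int e^{-\omega x_i}\,\eta_i(d\omega)\Big\}.$$

So $(U_1,U_2)$ converges in law to an independent pair $(W_1,W_2)$. If $\eta_i\ne0$, then $W_i$ is finite with a continuous distribution; otherwise $W_i=-\infty$. At least one of the two is finite. By (2.3), zone II stays below $u_h-\frac12\alpha\beta\ell$ with probability tending to one. So with probability tending to one the supremum is attained in zone I, and $(M-u_h)/\beta$ is bounded in probability.

Next comes uniqueness. Use (2.14) with $r=2$, and inclusion–exclusion. The probability that two of the variables $(S_j-u_h)/\beta$ fall in a given interval $(x,x+2\epsilon]\subset[-B,B]$ is at most $C\epsilon^2+o(1)$, where $C$ depends on $B$. Cover the range by $O(1/\epsilon)$ such intervals, spaced $\epsilon$ apart. Since $B$ is arbitrary,

$$\lim_{\epsilon\to0}\ \limsup_{h\to0}\ P\{\text{the two largest }S_j\text{ differ by at most }\epsilon\beta\}=0. \tag{2.17}$$

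In particular, the maximizing index is unique with probability tending to one, and

$$P\{L\in A,\ M\le u_h+x\beta\}\to P\{W_2<W_1\le x\}. \tag{2.18}$$

This holds at $x=\pm\infty$ too. Both sides are monotone in $x$ and the limit is continuous, so the convergence is uniform.

The only facts used about the joint law of the $S_j$ were (2.3) and (2.14). Both hold for the independent copies $S_j^*$, with the same $u_h$, $q_j$ and $\omega_j$; for (2.14), this follows from (2.12). So $(L^*,M^*)$ has the same limit (2.18).

Finally, assume (1.6) and let the $S_j^*$ be normal. They obey the bound in (1.18), since that bound implies $\operatorname{Var}N_j\le2C_0kp_j$. So they obey (2.3). In zone I, $\operatorname{Var}N_j=\sigma_j^2[1+O(h)]$ by (1.17), and $\ell/\beta\to0$. By (2.9), (2.10) and Mills' ratio, $P\{S_j^*>u\}\approx P\{S_j>u\}$ for $u\asymp\beta\ell$. So they obey (2.14) as well. □

## 3. The Effect of Repeated Values

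To evaluate (2.18), the variances $\sigma_j^2$ are needed. Let $v_j$ be the integral of $v$ over cell $j$.

(3.1) **Lemma.** *Assume* (1.1) *and* (1.2). *Then $f\le v\le\kappa f$ almost everywhere, and*

$$|\sigma_j^2-kv_j|\le2n\sum_{m\ge1}\min\{\varepsilon_m(h)+K^2h,\ 2K\lambda^m\}.$$

*Proof.* If $P\{X_0\in B\}=p$, then (1.1) gives

$$|P\{X_0\in B,\ X_m\in B\}-p^2|\le\lambda^mp.$$

Cut $B$ into pieces of small probability, apply this to each piece, and add. In the limit, $P\{X_m=X_0\in B\}\le\lambda^mp$. So $f\tau_m\le\lambda^mf$ almost everywhere, which proves the first claim. Next,

$$\sigma_j^2-kv_j=2k\sum_{m\ge1}\big[P\{X_0,X_m\in\text{cell }j\}-p_j^2-P\{X_m=X_0\in\text{cell }j\}\big].$$

The bracket is bounded in absolute value by $h\varepsilon_m(h)+p_j^2$, and also by $2\lambda^mp_j$. □

*Proof of Theorem* (1.11). By (3.1) and dominated convergence, $\sigma_j^2=kv_j+o(n)$ uniformly in $j$. In particular, $\sigma_j^2\le(\mu+o(1))n$.

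The step function equal to $v_j/h$ on cell $j$ converges to $v$ in $L^1$. So for $0<\epsilon<\mu/2$, the number of cells with $v_j>(\mu-\epsilon)h$ is of order $1/h$. These cells are in zone I, because $p_j\ge v_j/\kappa$ and $\mu\ge\delta_0$. Thus (2.11) gives

$$\sum_{\text{zone I}}q_j=\exp\{\ell-u_h^2/(2\mu n)+o(\ell)\}.$$

By (2.13), $u_h^2\approx2\mu n\ell$.

By (2.11) again, the indices in zone I with $\sigma_j^2\le(\mu-\epsilon)n$ have total $q$-mass at most $h^{\mu/(\mu-\epsilon)-1-o(1)}$, which tends to $0$. So $\eta_1$ and $\eta_2$ are concentrated at the single point $\omega=(2/\mu)^{1/2}$. The right side of (2.18) is then the mass of $\eta_1$ times $\exp(-e^{-\omega x})$. By (2.3), that mass is the limit of $\sum_{j\in A}q_j$. Since $\omega/\beta=\sqrt{2\ell/(\mu n)}$, the theorem follows. □

*Proof of Theorem* (1.15). Split the sum in (3.1) at a small multiple of $\ell$. Then (1.14) gives $\sigma_j^2=kv_j+O(nh^c)$. Put $w_j=v_j/(\mu h)$, so $\delta/\mu\le w_j\le1$ in zone I. The first step is to show that, uniformly in that zone,

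$$\Psi_j(u_h)=\Psi(u_h)+(1+o(1))\,\ell\,(w_j^{-1}-1)+o(1). \tag{3.2}$$

*Case* (a). Here $\ell/\beta\to0$. So (3.2) follows from (2.9) and the relation $u_h^2\approx2\mu n\ell$.

*Case* (b). Here $v_j=p_j$. Since $0\le Q^m1_j\le1$,

$$\|D_jQ^m1_j\|^2\le P\{X_0,X_m\in\text{cell }j\}\le h\,\varepsilon_m(h).$$

Therefore

$$\|D_jR^m1_j\|\le\min\big\{(h\varepsilon_m(h))^{1/2}+p_j^{3/2},\ \lambda^mp_j^{1/2}\big\}.$$

Summing over $m$ as before gives $\|D_jG1_j\|=O(h^{1/2+c})$. So in the series for $F((e^z-1)1_j)$, the terms after the first total $O(h^{1+c}|z|^2)$. It follows that

$$\Gamma_j(z)=kp_j(e^z-1-z)+o(1)\quad\text{for }z=O(1/\beta).$$

For a large fixed $B$, the number $\Psi_j(u_h)$ is the maximum of $zu_h-\Gamma_j(z)$ over $0\le z\le B/\beta$. Hence $\Psi_j(u_h)=\chi(kp_j)+o(1)$, where

$$\chi(s)=(s+u_h)\log(1+u_h/s)-u_h.$$

Now $\chi(\mu n)=\Psi(u_h)$, and for $s\asymp n$,

$$\chi'(s)=\log(1+u_h/s)-u_h/s\approx-u_h^2/(2s^2).$$

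Integration from $kp_j$ to $\mu n$ proves (3.2).

In both cases, (2.10) and (3.2) give

$$q_j\approx(4\pi\ell)^{-1/2}e^{-\Psi(u_h)}\,w_j^{1/2}\exp\{-(1+o(1))\,\ell\,(w_j^{-1}-1)\}.$$

Put $y_j=\rho\sqrt{2\ell}\,(a_j-x_0)$. These points are spaced $\rho h\sqrt{2\ell}$ apart. By (1.12), the quantity $\ell(w_j^{-1}-1)$ equals $y_j^2/2+o(1)$ for bounded $y_j$. It is at least $y_j^2/4-1$ when $a_j$ is in a small fixed neighborhood of $x_0$. By (1.13), it is at least $c\ell$ for the remaining $O(1/h)$ indices of zone I, which are therefore negligible. Comparing the sum with an integral gives, for $-\infty<y\le\infty$,

$$\sum_{j\in\text{zone I},\ y_j<y}q_j\approx\frac{e^{-\Psi(u_h)}}{2\rho h\ell}\,\Phi(y). \tag{3.3}$$

Take $y=\infty$ and use (2.13):

$$\Psi(u_h)=\ell-\log\ell-\log(2\rho)+o(1). \tag{3.4}$$

The left side of (3.3) therefore tends to $\Phi(y)$.

Finally, $\Psi'(u)\approx\sqrt{2\ell/(\mu n)}$ for $u=u_h+O(\beta)$. By (1.11), the pair $\big(y_L,\ \Psi(M)-\Psi(u_h)\big)$ has limiting distribution function $\Phi(y)\exp(-e^{-x})$. Substituting (3.4) completes the proof. □

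*Remark.* By (2.17) and the continuity of the limit in (2.18), the three theorems remain true when $L$ and $M$ are computed from $S_j+\Delta_j$, provided $\sup_j|\Delta_j|/\beta\to0$ in probability. This has two uses.

First, suppose $f$ is Lipschitz and $kh^3\ell\to0$. Then $kh\sup|EH-f|=o(\beta)$. So the theorems describe $kh\sup(H-f)$ and the cell where it occurs.

Second, the chain may start from any law absolutely continuous with respect to $\nu$. By (1.1) and approximation of the initial density in $L^1$ by bounded ones, the law of $\xi_m$ then tends to $\nu$ in total variation. Take $m\to\infty$ with $m=o(\beta)$. Delaying the sample by $m$ steps changes each count by at most $m$.

## 4. Examples

The first two examples illustrate the theorems. The other three show what can happen when a hypothesis is removed.

(4.1) *Example.* Suppose that, from every state $\xi_0$ and for every interval $B$,

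$$P\{X_1\in B,\ X_1\ne X_0\mid\xi_0\}\le C\,|B|.$$

If $X_m\ne X_0$ and $X_m$ is in cell $j$, then one of the $m$ steps was a move which landed in that cell. So $\varepsilon_m(h)\le CKmh$, and (1.14) holds. Also, once $X$ has moved, it returns to its initial value with probability $0$.

This covers a Metropolis–Hastings chain on the line with bounded proposal density. If $\tau(x)$ is the rejection probability, then $\tau_m=\tau^m$, and

$$v=f\,\frac{1+\tau}{1-\tau}.$$

It also covers one coordinate of a Gibbs sampler in $d$ dimensions with uniform random scan, if the full conditional densities of that coordinate are uniformly bounded. Then $\tau_m=(1-1/d)^m$ and $v=(2d-1)f$. In both cases, (1.1) holds if the chain is geometrically ergodic.

The peak of $v$ need not be near the mode of $f$. Let $f$ be the normal density, and let $v$ be any measurable function with $f\le v\le Cf$. Put $\tau=(v-f)/(v+f)$. Let the chain stay at $x$ with probability $\tau(x)$, and otherwise draw from the density proportional to $(1-\tau)f$. Its stationary density is $f$. Since $Q(x,\cdot)\ge(1-\sup\tau)^2\nu$, it satisfies (1.1). The function (1.8) is the given $v$, so the point $x_0$ in (1.15) can be put anywhere on the line.

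(4.2) *Example.* The state space is $[0,1)$, with $\nu$ uniform. With probability $1/2$, add $\sqrt2$ modulo $1$; otherwise, draw a fresh uniform point. Then $\lambda=1/2$. Let $g$ be the quantile function of a density $f\le K$. There are no repeated values, so $v=f$.

The distance from $m\sqrt2$ to the integers is at least $1/(4m)$. So $\varepsilon_m(h)\le K^2h$ for $m<1/(4Kh)$. Since always $\varepsilon_m(h)\le K$, it follows that $\varepsilon_m(h)\le4K^2mh$ for all $m$. Thus, under the conditions of [9] on $f$, $k$ and $h$, the limit law of [9] holds without change, although $(X_0,X_1)$ has no joint density.

In this example the counts can be strongly correlated. If $f$ is uniform and the cells tile $[0,1)$, each count has correlation at least $1/4-o(1)$ with some other count. Theorems (1.7) and (1.11) apply nonetheless.

(4.3) *Example.* There is a reversible chain satisfying (1.1) and (1.2), and a sequence of pairs $k,h$ satisfying (1.5) and (1.6), for which the size has a limit law which is not double exponential. Moreover, location and size are not asymptotically independent.

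*Construction.* Let $\nu$ be uniform on $[0,1)$, with $g(x)=x$ and $a_0=0$. For small $h$, define $w$ by $1-\Phi(w)=h$. Let $b(h)$ be the integer part of $1/[1-\Phi(w/\sqrt3)]$, so $b(h)=h^{-1/3+o(1)}$. Choose negative powers of two, $h_1>h_2>\cdots$, decreasing so fast that

$$h_{i+1}\le h_i^2,\qquad\sum_{m>i}b(h_m)h_m\le h_i,\qquad\sum_mb(h_m)h_m\le\tfrac12.$$

Starting from $0$, lay down $b(h_1)$ intervals of length $h_1$, then $b(h_2)$ of length $h_2$, and so on. Together with the interval left over, these partition $[0,1)$. Let $\Pi'$ be conditional expectation given the partition, and let $Q=\frac12(\Pi+\Pi')$. Then $\lambda=1/2$ and $G=\Pi'-\Pi$.

Take $h=h_i$ and $k=h^{-2}$. The $b(h)$ cells laid down at stage $i$ have variance $3n[1+O(h)]$. The next cell has variance at most $3n$, and is negligible. All other cells in $[0,1)$ have variance $n[1+O(h^{1/2})]$. By the normal form of (1.7),

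$$P\{w(M/\sqrt n-w)\le x\}\to\exp\{-e^{-x}-e^{-x/3}\}.$$

In the limit, given that the size is $x$, the maximum lies in a cell of stage $i$ with probability $e^{-x/3}/(3e^{-x}+e^{-x/3})$. This depends on $x$. □

(4.4) *Example.* Theorem (1.7) can fail for a uniformly ergodic chain. Cut $[0,1)$ into thirds $I_1,I_2,I_3$. From $x\in I_1$, move to $x+\frac13$. From any other point, move to a uniform point of $I_1\cup I_3$. The uniform law is stationary, and $Q^2$ satisfies Doeblin's condition. Take $g(x)=x$, $a_0=0$, and $1/(3h)$ an integer.

The successive thirds visited form an irreducible, aperiodic chain on three states. Consider the event that $X_1$ and $X_k$ are in $I_3$, and $I_1$ receives at least as many observations as $I_3$. By the central limit theorem for the three-state chain, its probability stays bounded away from $0$. On this event, each cell of $I_1$ has exactly the same count as its translate in $I_2$.

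Given the sequence of thirds, the observations in $I_1$ and $I_3$ are independent and uniform on their respective intervals. So on the event above, with conditional probability at least $1/2$, the largest count in $I_1$ is at least the largest in $I_3$. The maximum is then attained twice.

(4.5) *Example.* The growth condition in (1.11) cannot be weakened, even for an independent sample. Let $f$ be uniform on $[0,1)$, with $a_0=0$ and $1/h$ an integer. Then $M+n$ is an integer. If $n/\ell$ stays bounded along a subsequence, the variable $\sqrt{2\ell/n}\,(M-u_h)$ is confined to a lattice whose span is bounded away from $0$. It therefore cannot have a continuous limit law.
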